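# Exact bi-objective optimization of the max and sum of measured functions of arbitrary shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A workload $n$ is to be split into $k$ real parts so as to minimize both the time $\max_i f_i(x_i)$ and the energy $\sum_i g_i(x_i)$. Khaleghzadeh, Manumachu and Lastovetsky solved this problem for increasing $f_i$ and linear $g_i$. We remove both shape assumptions for functions that interpolate measurements. The problem is then NP-hard, and its Pareto front can have exponentially many segments. We prove that if times and energies both carry a little random noise, the front has polynomial expected size and can be computed exactly in expected polynomial time. In contrast with integer problems, noise in one objective is not enough. For the discrete version with $m$ equally spaced points per function and Gaussian noise of relative size $\sigma$ in the energies, we compute the exact front in expected time $\tilde O(k^5m/\sigma^2)$. Without noise, the Strong Exponential Time Hypothesis forces an essentially quadratic dependence on $m$.

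## 1. Introduction

The execution time of a data-parallel application is the maximum of the times of its processors, and its energy is the sum of their energies. Choosing a workload distribution is therefore a bi-objective problem with one *max* and one *sum* objective. Khaleghzadeh, Manumachu and Lastovetsky [1] formulated a continuous and a discrete version of it. We study both.

The first problem arises from the Fourier transform application in [1]. On one of its five processors, the time function is not increasing and the energy function is not linear. The continuous algorithm of [1], LBOPA, then does not apply. The discrete algorithm, GBOPA, does apply, but it only assigns workloads that were measured. The continuous problem for general shapes was left unsolved.

We show that this problem is intractable in the worst case. The hard instances, however, need data tuned to exponentially many parts, whereas real data are measured with error. Our main result is that small errors make every shape tractable. Two random numbers per processor suffice: a factor in its speed and an offset in its energy per unit of work.

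The second problem concerns resolution. With $m$ measurements per processor, the bound for GBOPA is cubic in $m$, and the front can have up to $km$ points. We show that under Gaussian errors the front grows at most logarithmically with $m$ and can be found in time near-linear in $m$.

Our contributions are the following.

- An exact algorithm, CBOPA, for the continuous problem with piecewise linear functions of arbitrary shape. Under small perturbations, its expected running time and the expected size of the front are polynomial (Theorems 4.3 and 4.7).
- Proofs that this problem is NP-hard, and that the front can be exponential if the noise assumption on either objective is dropped (Theorem 4.8).
- An exact algorithm, DBOPA, for the discrete problem, with expected time near-linear in $m$ (Theorem 5.2).
- A conditional quadratic lower bound for the discrete problem without noise (Theorem 5.3).

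Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 treat the continuous and the discrete problem, and Section 6 concludes. The lower bounds are proved in the Appendix.

## 2. Related work

**Definition 2.1.** For two objectives $T$ and $E$, a feasible vector $X$ is *Pareto optimal* if no feasible $Y$ satisfies $T(Y)\le T(X)$ and $E(Y)\le E(X)$ with at least one inequality strict. The *Pareto front* consists of the pairs $(T(X),E(X))$ of such vectors.

### 2.1. Smoothed Multi-Objective Optimization

Smoothed analysis, due to Spielman and Teng [2], studies adversarial inputs after a small random perturbation. Beier and Vöcking [3] proved that perturbed knapsack instances have polynomially many Pareto optima in expectation. Beier, Röglin and Vöcking [4] proved this for all bi-objective problems over bounded integer vectors in which one linear objective is perturbed, whatever the other objective is. More objectives are treated in [5], [6], [7].

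Beier and Vöcking [8] introduced the method of rounding perturbed data, running a pseudopolynomial algorithm, and recovering the exact optimum. Ackermann et al. [9] applied it to Pareto sets, and Röglin and Teng [5] obtained expected polynomial time by controlling many near-optimal solutions at once. We follow this general plan. The bounds in these works grow with the range of the integer variables, so refining a grid does not yield a bound for a continuous front.

Lemma 4.5 is a known form of the Sauer–Shelah lemma, in the spirit of Pajor [10] and Natarajan [11]. The change of measure in Lemma 5.1 is familiar from the work of Kalai and Vempala [12].

### 2.2. Workload Distribution and Knapsack Problems

LBOPA [1] produces a front of $k-1$ segments. GBOPA [1], which follows [13], has a stated complexity of $O(k^3m^3\log(km))$. The proof of that bound assumes a common step size and asserts that this loses no generality. The assumption is needed unless P = NP: with arbitrary data points, feasibility for $m=1$ is Subset Sum.

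For a fixed deadline, the discrete problem is a multiple-choice knapsack problem. Recent algorithms for it are due to Pawlewicz [14] and Vaughn [15], the latter taking time $\tilde O(km+m^2\min\{k,m\})$. For fixed $k$ and polynomially bounded integer energies, one deadline can be handled in truly subquadratic time by the $(\min,+)$-convolution algorithm of Alman and Vassilevska Williams [16]. The front involves up to $km$ deadlines.

### 2.3. Summary

We know of no earlier polynomial bound, worst-case or smoothed, on the exact continuous front for arbitrary shapes. We also know of no exact algorithm for the discrete front that is near-linear in $m$ for every fixed $k$.

## 3. Formulation of the Bi-objective Optimization Problem

Let $k\ge2$. Processor $i\in\{0,\dots,k-1\}$ has real *sample points* $0=s_{i0}<s_{i1}<\dots<s_{im}$, which may differ between processors. The intervals between consecutive sample points are its *cells*. The functions $f_i,g_i$ are continuous on $[0,s_{im}]$, affine on each cell, and zero at $0$.

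**BOPGVEC$(n,k,F,G)$:**
$$\text{minimize}\quad T(X)=\max_i f_i(x_i),\qquad E(X)=\sum_i g_i(x_i)$$
$$\text{subject to}\quad \sum_i x_i=n,\qquad 0\le x_i\le s_{im}.$$

We choose units and a bound $B$ so that $n\ge1$ and, for $j\ge1$,
$$s_{ij}-s_{i,j-1}\ge1,\qquad s_{im}\le B,\qquad 1\le f_i(s_{ij})\le B,\qquad 0\le g_i(s_{ij})\le B.$$
Then $m\le B$, and all functions are $B$-Lipschitz. Also $f_i(x)\ge x/B$, so every feasible $X$ has $T(X)\ge1/(kB)$.

Let
$$E^*(t)=\min\{E(X): X\text{ feasible},\ T(X)\le t\},$$
with $\min\varnothing=\infty$. The Pareto front consists of the finite points $(t,E^*(t))$ such that $E^*(t')>E^*(t)$ for all $t'<t$. It can be read off from $E^*$ in one pass, so our task is to output $E^*$ together with vectors attaining it. The *size* of the front is the least number of intervals into which $\{t:E^*(t)<\infty\}$ can be divided so that $E^*$ is affine on each.

**Definition 3.1.** Let $\phi\ge1$. A random instance with fixed $n$ and fixed sample points is *$\phi$-smooth* if its $2k$ functions are independent and:

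- **(T)** each value $f_i(s_{ij})$ with $j\ge1$ has a density bounded by $\phi$;
- **(E)** each slope $(g_i(y)-g_i(x))/(y-x)$ with $x<y$ has a density bounded by $\phi$.

The values of any one function may be arbitrarily dependent. There are two basic examples.

*Variation between processors.* Take fixed functions $\bar f_i,\bar g_i$, normalized as above, and put $f_i=a_i\bar f_i$ and $g_i(x)=\bar g_i(x)+b_ix$. Here $a_i\ge1$ and $b_i\ge0$ are independent and bounded, with densities at most $\phi$.

*Errors of measurement.* Let all values at nonzero sample points be independent, with densities at most $\phi_0$. Then (T) and (E) hold with $\phi=3B\phi_0$, because some such value has a coefficient of magnitude at least $(y-x)/(3B)$ in $g_i(y)-g_i(x)$. This is immediate if $x$ and $y$ lie in one cell or in disjoint cells. If they lie in adjacent cells, at fractions $\alpha$ and $\beta$ of these cells from the common end, then two of the coefficients are $\beta$ and $\alpha-\beta$. One of these has magnitude at least $(\alpha+\beta)/3$.

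Running times count arithmetic operations and comparisons on real numbers. Both algorithms are deterministic and exact on every input. Randomness enters only the bounds on their running times.

## 4. Bi-objective Optimization Problem for Max and Sum of Continuous Functions of Arbitrary Shape

For each deadline, some optimal vector has all but one of its coordinates *pinned*, either at a sample point or at a point where $f_i$ meets the deadline. Each way of pinning gives one line segment in the objective space. CBOPA uses rounded energies and exact times to list the ways of pinning that can matter. It then takes the lower envelope of their exact segments.

Condition (T) ensures that few processors have pinned positions close to each other. Condition (E) then separates the remaining choices by energy.

### 4.1. The Subroutine SWEEP

Let $\Omega=\Omega_0\times\dots\times\Omega_{k-1}$ be finite. Each $\omega\in\Omega$ has a time $\tau(\omega)\in\mathbb R\cup\{\infty\}$ and a cost $c(\omega)=\sum_ic_i(\omega_i)$. For $\gamma\ge0$, define the set of nearly Pareto optimal vectors
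$$P_\gamma=\{\omega:\ \tau(\omega)<\infty,\ \text{ and } c(\omega)\le c(\omega')+\gamma\text{ whenever }\tau(\omega')\le\tau(\omega)\}.$$
Given $\eta>0$, let $\hat c(\omega)=\sum_i\lfloor c_i(\omega_i)/\eta\rfloor$. Then
$$\eta\hat c(\omega)\le c(\omega)\le\eta\hat c(\omega)+k\eta.\tag{4.1}$$

**Algorithm 1.** SWEEP$(\Omega,\tau,c,\eta)$

```
1  t ← ∞;  L ← ∅
2  while some ω has τ(ω) < t do
3      e ← min{ ĉ(ω) : τ(ω) < t }
4      A ← { ω : τ(ω) < t and ĉ(ω) ≤ e + 4k }
5      L ← L ∪ A
6      t ← min{ τ(ω) : ω ∈ A and ĉ(ω) ≤ e + 2k }
7  return L
```

**Lemma 4.1.** *SWEEP returns a set $L$ with $P_{k\eta}\subseteq L\subseteq P_{5k\eta}$. Each set $A$ is nonempty, and no vector belongs to more than two of them.*

*Proof.* Each $A$ contains a minimizer from Line 3. By Line 6, the value $e$ grows by more than $2k$ in each iteration. Hence the loop ends. Since members of $A$ satisfy $e\le\hat c\le e+4k$, no vector is listed three times.

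If $\omega\in A$ and $\tau(\omega')\le\tau(\omega)$, then $\hat c(\omega')\ge e$. By (4.1), $c(\omega)\le c(\omega')+5k\eta$. Thus $L\subseteq P_{5k\eta}$.

Let $\omega\in P_{k\eta}$, and take the last iteration that starts with $t>\tau(\omega)$. The minimizer $\omega'$ in Line 6 has $\tau(\omega')\le\tau(\omega)$, so $c(\omega)\le c(\omega')+k\eta$. By (4.1), $\hat c(\omega)\le\hat c(\omega')+2k\le e+4k$. Hence $\omega\in A$. *End of Proof.*

### 4.2. Formal Description of CBOPA

Set
$$q=2m+1,\qquad \delta=\frac1{6kqB^2\phi},\qquad \gamma=\frac{\delta}{3kq^2\phi},\qquad \eta=\frac{\gamma}{5k},\qquad \rho=\frac{\eta}{2B}.$$
Note that $\rho\le\delta\le1/2$.

The *nodes* of a processor are its sample points and the multiples of $\rho$ in its domain. A *piece* is an interval between consecutive nodes. The total number of nodes is $N\le k(B/\rho+m+1)$.

Sort the distinct values that the functions $f_i$ take at their nodes, and append one larger number. Consecutive entries define the *windows* $[t_0,t_1)$. The function $E^*$ is constant from the start of the last window onward. Windows with $t_1\le1/(kB)$ contain no feasible deadline and are discarded.

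Fix a window. A node $z$ of processor $i$ is *admissible* if $f_i(z)\le t_0$. Otherwise $f_i(z)\ge t_1$. Processor $i$ is *critical* if
$$|f_i(s_{ij})-t_0|\le3B\delta\quad\text{for some }j\ge1.$$

An *option* of processor $i$ consists of an interval $I(t)=[\ell(t),u(t)]$, defined for $t\in[t_0,t_1]$, and an *anchor* $z$. There are three kinds.

- A *free option* comes from a piece with at least one admissible end. The interval $I(t)$ is the part of the piece where $f_i\le t$. The anchor is an admissible end.
- A *cap option* is defined in the same way from a piece with exactly one admissible end. Its *position* $y(t)$ is the point of the piece where $f_i=t$.
- A *sample option* comes from an admissible sample point $s$. Its position is $y(t)=s$ and its interval is $[z,s]$. The anchor is $z=s$ for a critical processor and $z=\rho\lfloor s/\rho\rfloor$ otherwise.

Cap options and sample options are called *pinned*. Since $f_i$ is affine on a cell, each cell has at most one cap option. Each processor therefore has at most $q$ pinned options.

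A *subproblem* is given by a window, a processor $p$, a free option of $p$, and one pinned option for each critical processor other than $p$. For these processors, $\Omega_i$ contains only the chosen option. For the others, it contains all pinned options. For $\omega\in\Omega$ with anchors $z_i$ and intervals $[\ell_i,u_i]$, put
$$c(\omega)=\sum_ig_i(z_i),\qquad \tau(\omega)=\min\Big\{t\in[t_0,t_1):\ \sum_i\ell_i(t)\le n\le\sum_iu_i(t)\Big\}.$$

Define $X_\omega(t)$ by $x_i=y_i(t)$ for $i\ne p$ and $x_p=n-\sum_{i\ne p}y_i(t)$. Let $D_\omega$ be the set of $t\in[t_0,t_1]$ for which $x_p\in I_p(t)$.

**Algorithm 2.** CBOPA$(n,k,F,G,B,\phi)$

```
1  S ← ∅
2  for each subproblem (Ω, τ, c) do
3      for each ω in SWEEP(Ω, τ, c, η) do
4          add to S the function t ↦ E(X_ω(t)) on D_ω, labelled by X_ω
5  return the lower envelope of S, continued as a constant after the last window
```

### 4.3. Correctness Proof of CBOPA

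**Lemma 4.2.**

*(a) For every option, $\ell$ is affine and nonincreasing, and $u$ is affine and nondecreasing. The interval $I(t)$ contains the anchor and has length at most $\rho$, and $f_i\le t$ on it.*

*(b) For a noncritical processor, the anchors of distinct pinned options are multiples of $\rho$ at distance at least $\delta$ from each other.*

*Proof.* (a) Only the last assertion needs proof, and only for a sample option $s>0$ of a noncritical processor. In that case $f_i(s)<t_0-3B\delta$. The Lipschitz bound gives $f_i\le t_0$ on $[z,s]$.

(b) Suppose that the anchor of a cap option is within $2\delta$ of a sample point $s$. Both ends of its piece are then within $3\delta$ of $s$, and both $t_0$ and $t_1$ lie between the values of $f_i$ at these ends. If $s>0$, the processor is critical. If $s=0$, then $t_1\le3B\delta\le1/(kB)$ and the window was discarded.

So cap anchors are more than $2\delta$ from every sample point. In particular they are multiples of $\rho$, and any two of them have a sample point between them. Anchors of sample options lie less than $\rho$ below their sample points, which are at least $1$ apart. The claim follows. *End of Proof.*

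**Theorem 4.3.** *On every instance, CBOPA returns $E^*$. For each $t$ with $E^*(t)<\infty$, the label at $t$ gives a vector attaining $E^*(t)$.*

*Proof.* Each $D_\omega$ is a closed interval, possibly empty. On it, $X_\omega(t)$ is feasible and has time at most $t$, by Lemma 4.2(a). Each coordinate is affine in $t$ and stays in one cell. So every member of $S$ is a line segment lying on or above $E^*$.

Now fix $t$ in a window, with $E^*(t)<\infty$. Take an optimal vector and choose a cell containing each coordinate. The part of each chosen cell where $f_i\le t$ is a closed interval, and $E$ is affine on the product of these intervals. Intersect this product with the hyperplane $\sum_ix_i=n$, and let $X$ be an optimal vertex of the resulting polytope.

Every coordinate of $X$, except possibly one coordinate $x_p$, is an end of its interval. Such an end is either an admissible sample point, or an interior point of a cell at which $f_i$ crosses the level $t$. In both cases it is the position of a pinned option. The coordinate $x_p$ lies in the interval of a free option. Hence some subproblem contains an $\omega$ with $X=X_\omega(t)$, $t\in D_\omega$ and $\tau(\omega)\le t$.

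Let $\omega'$ belong to the same subproblem, with $\tau(\omega')\le\tau(\omega)$. The intervals of $\omega'$ at time $t$ contain a feasible vector $X'$ with $T(X')\le t$. All coordinates of $X$ and $X'$ are within $\rho$ of their anchors. Therefore
$$c(\omega)\le E(X)+kB\rho\le E(X')+kB\rho\le c(\omega')+2kB\rho=c(\omega')+k\eta.$$
Thus $\omega\in P_{k\eta}$, and SWEEP lists it by Lemma 4.1. Its segment attains $E^*(t)$. *End of Proof.*

### 4.4. Complexity Proof of CBOPA

We first implement SWEEP. Times cannot be rounded here, because $E^*$ may have jumps.

**Lemma 4.4.** *On a subproblem, SWEEP takes $(1+|L|)\cdot\mathrm{poly}(k,B,\phi)$ operations.*

*Proof.* Consider one iteration, with the initial value $t=\infty$ replaced by $t_1$. If $t=t_0$, no vector qualifies. Otherwise, order affine functions by their values just to the left of $t$. This means comparing values at $t$ first and negated slopes second. It is a total order compatible with addition. By Lemma 4.2(a), $\tau(\omega)<t$ holds exactly when
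$$\sum_i\ell_i\le n\le\sum_iu_i\tag{4.2}$$
in this order. If $\sum_iz_i\le n$, the left inequality is automatic. If $\sum_iz_i\ge n$, the right one is.

For each $j$, group the choices of $(\omega_j,\dots,\omega_{k-1})$ by their sum of anchors and their rounded cost. By Lemma 4.2(b), the sum of anchors is a constant plus a multiple of $\rho$. So there are at most $(kB/\rho+1)(kB/\eta+1)$ groups. For each group, store the largest $\sum u_i$ and the smallest $\sum\ell_i$. The table for $j$ is obtained from the table for $j+1$ by trying at most $q$ options per entry.

Given a prefix $(\omega_0,\dots,\omega_{j-1})$ and a group, only one inequality of (4.2) needs checking, and the stored extreme decides whether it can be met. One scan of the table thus gives the least $\hat c$ over all completions of the prefix with $\tau<t$. The empty prefix gives Lines 2 and 3. A depth-first search that enters only prefixes having a completion in $A$ lists $A$ in polynomial time per vector.

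Each $\tau(\omega)$ is found by solving two linear inequalities. The bound now follows from Lemma 4.1. *End of Proof.*

Next we bound the number of listed vectors. A *frame* consists of a set $Q$ of coordinates and a two-element subset of $\Omega_i$ for each $i\in Q$. A set $A\subseteq\Omega$ *shatters* the frame if each of the $2^{|Q|}$ choices from these subsets is the restriction of a member of $A$. Every nonempty set shatters the empty frame.

**Lemma 4.5.** *Every $A\subseteq\Omega$ shatters at least $|A|$ frames.*

*Proof.* Use induction on the number of coordinates, the case of none being trivial. Split $A$ into sets $A_a$ according to the last coordinate $a$, and delete that coordinate. Suppose a frame on the remaining coordinates is shattered by exactly $r\ge1$ of these sets. Then $A$ shatters that frame and $\binom r2$ extensions of it to the last coordinate. Since $1+\binom r2\ge r$, summing over frames gives at least $\sum_a|A_a|$. *End of Proof.*

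**Lemma 4.6.** *Let $|\Omega_i|\le q$, and let $\tau$ be any fixed time function. Let the functions $c_i:\Omega_i\to[0,B]$ be independent, and suppose each difference $c_i(\beta)-c_i(\alpha)$ with $\alpha\ne\beta$ has a density bounded by $\psi$. If $0<\gamma\le1/(3kq^2\psi)$ and $M=\lfloor kB/\gamma\rfloor+1$, then*
$$\mathbb E\,|P_\gamma|\le3(k+1)M^2.$$

*Proof.* Put
$$c^*(t)=\min\{c(\omega):\tau(\omega)\le t\},\qquad A(t)=\{\omega:\tau(\omega)\le t,\ c(\omega)\le c^*(t)+2\gamma\}.$$
Divide $P_\gamma$ into at most $M$ groups according to $\lfloor c^*(\tau(\omega))/\gamma\rfloor$. If $t$ is the largest time in a group, the group is contained in $A(t)$. By Lemma 4.5, $|P_\gamma|$ is at most $M$ times the number of frames that are shattered by some $A(t)$.

Fix a frame with $r=|Q|\ge1$ and pairs $\{\alpha_i,\beta_i\}$. Condition on the functions $c_j$ for $j\notin Q$. Consider $r+1$ patterns on $Q$: the pattern $\alpha=(\alpha_i)_{i\in Q}$ and, for each $i\in Q$, the pattern $\alpha^i$ in which $\alpha_i$ is replaced by $\beta_i$. For each such pattern $\pi$, let
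$$H_\pi(t)=\min\Big\{\sum_{j\notin Q}c_j(\omega_j):\ \tau(\omega)\le t,\ \omega|_Q=\pi\Big\}.$$
These functions are fixed by the conditioning. They are nonincreasing, and their finite values lie in $[0,kB]$. Over the times at which all of them are finite, the integer vector with entries $h_\pi=\lfloor H_\pi(t)/\gamma\rfloor$ therefore takes at most $(r+1)M$ values.

Suppose $A(t)$ shatters the frame. Then, for each of the $r+1$ patterns,
$$c^*(t)\le H_\pi(t)+\sum_{i\in Q}c_i(\pi_i)\le c^*(t)+2\gamma.$$
Comparing $\alpha$ with $\alpha^i$ gives
$$\big|c_i(\beta_i)-c_i(\alpha_i)-\gamma(h_\alpha-h_{\alpha^i})\big|\le3\gamma\qquad\text{for all }i\in Q.$$
For a given integer vector $h$, these $r$ events are independent, and each has probability at most $6\gamma\psi$. So the probability that the frame is ever shattered is at most $(k+1)M(6\gamma\psi)^r$. This also holds for $r=0$.

Summing over all frames gives at most
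$$(k+1)M\Big(1+6\gamma\psi\binom q2\Big)^k\le(k+1)M\Big(1+\frac1k\Big)^k\le3(k+1)M.$$
Multiplying by $M$ proves the bound. *End of Proof.*

**Theorem 4.7.** *On a $\phi$-smooth instance of BOPGVEC, the expected size of the Pareto front and the expected running time of CBOPA are bounded by a polynomial in $k$, $B$ and $\phi$.*

*Proof.* Let $\kappa(t)$ be the number of processors that would be critical for $t_0=t$. A window starting at $t_0$ has at most $Nq^{\kappa(t_0)}$ subproblems. Every window starts at a value $f_i(z)$, where $z$ is a node of processor $i$.

Fix such a node and condition on $f_i$. By (T), the other processors are critical independently, each with probability at most $6B\delta\phi m\le1/(kq)$. Hence
$$\mathbb E\,q^{\kappa(f_i(z))}\le q(1+1/k)^{k-1}\le3q.$$
Summing over the nodes, the expected number of subproblems is at most $3qN^2$.

Now condition on all the time functions. This fixes the subproblems, their options and their functions $\tau$, and leaves the distribution of the energy functions unchanged. By Lemma 4.2(b) and (E), every subproblem satisfies the hypothesis of Lemma 4.6 with $\psi=\phi/\delta$. By Lemma 4.1, its list is contained in $P_{5k\eta}=P_\gamma$. Thus the expected total length of the lists is at most
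$$9q(k+1)M^2N^2,\tag{4.3}$$
which is polynomial. By Lemma 4.4, so is the expected cost of Lines 2–4.

The lower envelope of $s\ge2$ segments has $O(s\log s)$ affine parts and can be computed with $O(s\log^2s)$ operations [17]. We always have $|S|\le N^2q^k$, so the logarithms are polynomially bounded. Both claims follow from (4.3). *End of Proof.*

### 4.5. Necessity of the Noise Assumptions

**Theorem 4.8.** *The following hold with sample points $0,1,\dots,m$, where $m\le5$ and $B=53$.*

*(a) Deciding whether $E^*(t)\le e$ is NP-hard.*

*(b) For even $k\ge8$, there is an instance with fixed energy functions and independent time functions satisfying (T) with $\phi=10$, whose front always has size at least $\binom k{k/2}$.*

*(c) For $k\ge2$, there is an instance with fixed time functions and independent, convex, increasing energy functions satisfying (E) with $\phi=1$, whose front always has size at least $2^{k-2}$.*

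The proof is in Sections 7.1 and 7.2. Part (c) shows that the principle of [4], that one perturbed objective suffices, fails for continuous variables.

## 5. Bi-objective Optimization Problem for Max and Sum of Noisy Discrete Functions

### 5.1. Formulation of the Problem

In BOPGVECD, $n$ is a positive integer and each $x_i$ lies in $\{0,\dots,m\}$. The objectives and the constraint $\sum_ix_i=n$ are as before, and $f_i(0)=g_i(0)=0$. For $j\ge1$, the times $f_i(j)$ are arbitrary fixed positive numbers, and
$$g_i(j)=\bar g_{ij}+\sigma Z_{ij}.$$
Here the $\bar g_{ij}\in[0,1]$ are arbitrary, $0<\sigma\le1$, and the $Z_{ij}$ are independent standard Gaussians. Negative energies are allowed. The notation $\tilde O$ hides powers of $\log(km/\sigma)$.

### 5.2. Formal Description of DBOPA

In this section, set
$$\Lambda=4\sqrt{\ln(2km)},\qquad\theta=\sigma/\Lambda,\qquad\gamma=\theta/k,\qquad\eta=\gamma/(5k).$$
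Let $\Omega_i=\{0,\dots,m\}$ and $c_i=g_i$. Put $\tau(X)=T(X)$ if $\sum_ix_i=n$, and $\tau(X)=\infty$ otherwise.

**Algorithm 3.** DBOPA$(n,k,F,G,\sigma)$

```
1  run SWEEP(Ω, τ, c, η) for at most (km)^3 operations
2  if it has finished, return the nondominated members of L
3  otherwise run the knapsack dynamic program for each deadline f_i(j)
   and return the nondominated results
```

An iteration of SWEEP uses a balanced binary tree whose leaves are the processors. Leaf $i$ stores the pairs $(j,\lfloor g_i(j)/\eta\rfloor)$ with $f_i(j)<t$. An inner vertex stores all sums of one pair from each child. These sets are kept as Boolean tables and computed by the fast Fourier transform.

The pairs with first coordinate $n$ at the root give Lines 2 and 3 of SWEEP. To list the vectors that realize a pair, we scan the table of the left child for all splits of that pair present in both children. We then recurse on both sides and combine the results.

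### 5.3. Correctness and Complexity Proof of DBOPA

Let $\mathcal G$ be the event that $|Z_{ij}|\le\Lambda$ for all $i,j$. It fails with probability at most $2km\exp(-\Lambda^2/2)=(2km)^{-7}$.

**Lemma 5.1.** $\ \mathbb E\big[\mathbf 1_{\mathcal G}\,|P_\gamma|\big]=O(k\sigma^{-1}\log(km))$.

*Proof.* Call a feasible $X$ *prominent* if both of the following hold for feasible $Y$:

- $E(Y)>E(X)$ whenever $Y\ne X$ and $T(Y)\le T(X)$;
- $E(Y)\ge E(X)+\theta$ whenever $T(Y)<T(X)$.

Distinct prominent vectors have distinct times, so their energies differ by at least $\theta$. On the event $\mathcal G'$ that all $|Z_{ij}|\le\Lambda+1$, all energies lie in an interval of length $O(k\Lambda)$. There are then $O(k\Lambda^2/\sigma)$ prominent vectors.

Fix a feasible $X$ and an index $p$ with $f_p(x_p)=T(X)$. Then $x_p>0$. Lower $g_i(x_i)$ by $2\gamma$ for each $i$ with $x_i>0$, and lower $g_p(x_p)$ by a further $\theta$. This replaces $Z$ by $Z-d$, where $d$ depends only on $X$ and $\|d\|_1\le3/\Lambda\le1$.

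Every feasible $Y\ne X$ has a coordinate with $y_i<x_i$. So the change increases $E(Y)-E(X)$ by at least $2\gamma$. If $T(Y)<T(X)$, then $y_p\ne x_p$ and the increase is at least $2\gamma+\theta$. The translation therefore maps the event $\mathcal G\cap\{X\in P_\gamma\}$ into $\mathcal G'\cap\{X\text{ is prominent}\}$.

On $\mathcal G$, the translation multiplies the Gaussian density by $\exp(Z\cdot d-\|d\|_2^2/2)\ge\exp(-4)$. Hence
$$\Pr[\mathcal G,\ X\in P_\gamma]\le\exp(4)\Pr[\mathcal G',\ X\text{ is prominent}].$$
Summing over $X$ proves the lemma. *End of Proof.*

**Theorem 5.2.** *DBOPA always returns the Pareto front, with a decision vector for each point. The expected number of points is $O(k\sigma^{-1}\log(km))$, and the expected running time is $\tilde O(k^5m/\sigma^2)$.*

*Proof.* Every Pareto optimal vector lies in $P_0\subseteq P_{k\eta}$, so Line 2 is correct by Lemma 4.1. Line 3 is correct because the time of every feasible vector is one of the $km$ deadlines. It costs $O(k^2m^2)$ per deadline, and it is reached only after SWEEP has used $(km)^3$ operations.

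The front always has at most $km$ points, and the running time is always $\tilde O((km)^3)$. So the complement of $\mathcal G$ contributes negligibly to both expectations. The bound on the number of points follows from Lemma 5.1.

On $\mathcal G$, the rounded energies have magnitude at most $K=O(k^2\Lambda^2/\sigma)$. A tree vertex with $r$ leaves has a table of size $O(r^2mK)$. The total size of all tables is $O(k^2mK)=\tilde O(k^4m/\sigma)$. Up to logarithmic factors, this also bounds the time to build them.

Every split used in the listing yields at least one vector. By induction on the tree, the listing time per vector is at most a constant times the total table size. By Lemma 4.1, the number of iterations and the number of listed vectors are both at most $2|P_\gamma|$. Lemma 5.1 now gives the time bound. *End of Proof.*

### 5.4. A Lower Bound Without Noise

**Theorem 5.3.** *Assume the Strong Exponential Time Hypothesis (SETH). For every $\varepsilon>0$ there is a constant $k$ such that no algorithm computes the front of BOPGVECD with $k$ processors in worst-case time $O(m^{2-\varepsilon})$. This holds even if all times and energies are integers of size $O(m)$.*

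The proof is in Section 7.3. Together with [16], the theorem shows that under SETH the whole front is polynomially harder than a single deadline.

## 6. Conclusion

We showed that the continuous max–sum problem of [1] can be solved exactly, with no assumption on shapes, in expected polynomial time on noisy measured data. The theorem fails if the noise assumption on either objective is removed. For the discrete problem, Gaussian noise in the energies lowers the dependence on the number of data points to near-linear, which SETH excludes in the worst case.

Theorem 4.7 establishes polynomiality and does not give a practical running time. For fixed $B$ and $\phi$, the bound (4.3) is $O(k^{15})$. The true order of the expected size of the continuous front remains open, as does the best dependence on $k$ in Theorem 5.2.

## 7. Appendix

We describe a piecewise linear function by the list of its values at $0,1,\dots,m$.

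### 7.1. Proof of Theorem 4.8(a) and (b)

Take $\beta_i\in[0,1/2]$ and $a_i\in[1,1.1]$, and put $w_i=3+\beta_i$. Define
$$f_i=a_i\cdot(0,\,2,\,4,\,4,\,2-2\beta_i,\,4-2\beta_i),\qquad g_i=(0,\,0,\,0,\,w_i,\,w_i,\,w_i).$$
Let $t\in[2.2,3]$ and $y_i=t/(2a_i)$. The set where $f_i\le t$ consists of two intervals. The first is $[0,y_i]$, where the energy is $0$. The second lies in $(3,5]$ and ends at $y_i+w_i$, and there the energy is $w_i$.

Put $Y(t)=\sum_iy_i$. If $R$ is the set of processors using their second interval, the energy is $w(R)=\sum_{i\in R}w_i$ and the workload is at most $Y(t)+w(R)$. That workload is attained at the right ends of the intervals. Hence $E^*(t)\ge n-Y(t)$, with equality exactly when some $R$ has $w(R)=n-Y(t)$.

(a) Given positive integers $v_0,\dots,v_{k-1}$ with $k$ even, it is NP-complete to decide whether $k/2$ of them have half of the total sum [18, Problem SP12]. Take
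$$a_i=1,\qquad\beta_i=\frac{v_i}{2\sum_jv_j},\qquad t=2.5,\qquad n=\frac{11k+1}4.$$
Then $n-Y(t)=3k/2+1/4$. This equals $w(R)$ exactly when $|R|=k/2$ and $R$ has half of the total sum. So $E^*(t)\le3k/2+1/4$ exactly for the positive instances.

(b) Take $\beta_i=2^{-i-1}$ and $n=11k/4$, and let the $a_i$ be independent and uniform on $[1,1.1]$. For $|R|=k/2$, the values $w(R)$ are distinct, and
$$Y(2.2)\le1.1k\le\frac{5k}4-1<n-w(R)<\frac{5k}4\le Y(3).$$
So $E^*$ takes all these values on $[2.2,3]$. It takes only finitely many values there, and is thus constant on every subinterval where it is affine. Its size is at least $\binom k{k/2}$. *End of Proof.*

### 7.2. Proof of Theorem 4.8(c)

Let $r=k-1$, $\beta_i=10^{-i}$ and $\xi=\beta_r^2/(120r)$. Let $b_0,\dots,b_r$ be independent and uniform on $[0,1]$. Put $n=2r+3/2$ and
$$f_0=(0,\,2,\,2+\xi,\,3),\qquad g_0(x)=(15+b_0)x.$$
For $1\le i\le r$, put
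$$f_i=(0,\,1+\beta_i,\,2+\beta_i,\,1+\beta_i),\qquad g_i(x)=(20+b_i)x+10|x-2|-20.$$

Consider the deadlines $t=2+h$ with $0\le h\le\xi$. Write $y_i=x_i-2$ for $i\ge1$, so that $x_0=3/2-\sum_iy_i$. Put $v=1/2-h/\xi$, an affine function of $t$ with range $[-1/2,1/2]$. The condition $T\le t$ becomes
$$|y_i|\ge\beta_i-h\quad(1\le i\le r),\qquad\sum_iy_i\ge v.$$
Up to an additive constant, the energy is $\sum_i(10|y_i|+c_iy_i)$, where $c_i=5+b_i-b_0\in[4,6]$. Let $\Phi(v)$ be the minimum of this expression.

For $\pi\in\{-1,1\}^r$, put
$$v_\pi=\sum_i\pi_i\beta_i,\qquad C_\pi=\sum_i(10+\pi_ic_i)\beta_i.$$
Suppose $v_\pi>v_{\pi'}$, and let $i$ be the first index at which $\pi$ and $\pi'$ differ. Since $\sum_{j>i}\beta_j\le\beta_i/9$, we have $v_\pi-v_{\pi'}\ge16\beta_i/9$ and $20\beta_i/3\le C_\pi-C_{\pi'}\le40\beta_i/3$. Hence
$$v_\pi-v_{\pi'}\ge\beta_r,\qquad6\beta_r\le C_\pi-C_{\pi'}\le7.5\,(v_\pi-v_{\pi'}).\tag{7.1}$$

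The $2^r$ intervals $J_\pi=[v_\pi-\beta_r/4,\ v_\pi]$ are disjoint and lie in the range of $v$. We claim that
$$C_\pi-30r\xi\le\Phi(v)\le C_\pi\qquad\text{for }v\in J_\pi.\tag{7.2}$$
The choice $y_i=\pi_i\beta_i$ gives the upper bound.

For the lower bound, take any feasible $y$, and let $\pi'$ be its vector of signs. Move each $y_i$ away from zero by at most $\xi$ so that $|y_i|\ge\beta_i$. This changes the energy expression by at most $16r\xi$ and the sum by at most $r\xi$. Beyond $\beta_i$, positive coordinates cost at least $14$ per unit, and negative coordinates also have positive cost. So the original energy is at least
$$C_{\pi'}+14\max\{0,\ v-v_{\pi'}\}-30r\xi.$$
If $v_{\pi'}\ge v_\pi$, then $C_{\pi'}\ge C_\pi$. Otherwise $v-v_{\pi'}\ge\frac34(v_\pi-v_{\pi'})$, and by (7.1) the middle term is at least $C_\pi-C_{\pi'}$. This proves (7.2).

Suppose $\Phi$ is affine on an interval containing both $J_\pi$ and $J_{\pi'}$, with $\pi\ne\pi'$. By (7.2), its slope has magnitude at most $120r\xi/\beta_r=\beta_r$. Thus $|\Phi(v_\pi)-\Phi(v_{\pi'})|\le\beta_r$. But (7.1) and (7.2) make this difference at least $5\beta_r$, a contradiction.

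If $\Phi$ has $p$ affine parts, then at most $p$ of the intervals $J_\pi$ lie within one part, and at most $p-1$ contain a boundary between parts. Hence $2^r\le2p-1$, and $p\ge2^{k-2}$. *End of Proof.*

### 7.3. Proof of Theorem 5.3

We use the following case of the direct-OR theorem of Abboud, Bringmann, Hermelin and Shabtay [19]. Under SETH, for every $\varepsilon'>0$ there is a constant $C$ for which the following problem cannot be solved in time $O(N^{2-\varepsilon'})$. Given $N$ Subset Sum instances, each with at most $C\log_2N$ positive integers and a target $W_r=O(N)$, decide whether at least one is solvable.

Assume $\varepsilon<1$. Take $\varepsilon'=\varepsilon/2$, an integer $h\ge8C/\varepsilon$, and $k=h+2$. Split the numbers of instance $r$ evenly into $h$ groups. For $i<h$, let $A_{ri}$ be the set of subset sums of group $i$ that are at most $W_r$. Its size is at most $b=\lceil2N^{C/h}\rceil$. Put $A_{rh}=A_{r,h+1}=\{0\}$. Instance $r$ is solvable exactly when $W_r\in A_{r0}+\dots+A_{r,k-1}$.

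We choose integer shifts $o_{ri}$ with $\sum_io_{ri}=-W_r$, such that for each $i$ the sets $o_{ri}+A_{ri}$ are pairwise disjoint. Treat $r=1,\dots,N$ in turn.

For $i<h$, there are at most $Nb^2$ pairs of an element of $A_{ri}$ and an occupied point, and each pair collides for one shift. So some shift in $[0,Nb^2]$ has no collision. We find one by repeated halving, always keeping a half with fewer collisions than shifts. Each count takes $b$ range queries in a balanced search tree. In the same way we choose $o_{rh}\in[0,2N]$ so that both it and the resulting $o_{r,h+1}$ are unoccupied. The total time is $Nb\log^{O(1)}N$.

All shifted elements have magnitude at most an integer $R=\Theta(Nb^2)$. Put $m=(k+1)R$ and $n=k^2R$. For $a\in A_{ri}$, give the point $kR+o_{ri}+a$ of processor $i$ time $r$ and energy $N+1-r$. Give every other positive point time $N+1$ and energy $1$.

Since $(k-1)m<n$, no processor can be idle. Hence $E^*(r)\ge k(N+1-r)$ for $r\le N$. Equality requires every processor to use a point of instance $r$. Such points sum to $n$ exactly when the corresponding elements sum to $W_r$. The front therefore decides all $N$ instances.

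Finally, $m=O(N^{1+2C/h})$. An algorithm with running time $O(m^{2-\varepsilon})$ would decide the instances in time $O(N^{2-\varepsilon/2})$, contrary to SETH. *End of Proof.*
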